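# LEARNING THE HONEST PROVER FROM LEAF JUDGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive debate is meant to train models on questions that humans cannot label. Its completeness theorems, however, begin with a prover that already answers every subclaim correctly. Anonymous (2026) constructed the estimator of prover–estimator debate without reference answers, and kept the honest prover as a hypothesis. We construct the prover. Take a $\rho$-stable decomposition of depth $d$ and width $w$ whose gates admit efficient level-set optimization. Take any supervised learner that would beat random guessing, on every distribution over its claims, if given $m$ correctly labeled examples. For fixed $\rho>1$, we compute the root answer from leaf judgments alone, using $\rho^d\cdot m\cdot\mathrm{poly}(w,d)$ judgments and $\rho^d\cdot\mathrm{poly}(m,w,d)$ time and learner calls. Checking a single answer can already cost $\Omega(\rho^d)$, so learning has the same exponential cost as verification. With high probability the algorithm does not answer incorrectly, even if stability or learnability fails: it either answers or exhibits the failure. It also yields a nearly optimal prover that needs no judge at play time. We show that neither the base $\rho$ nor the exponent of $m$ can be improved in general. Removing the optimization hypothesis would give a subexponential algorithm for satisfiability.

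## 1 INTRODUCTION

Supervised learning turns correct answers into a model that produces more of them. Scalable oversight begins where the correct answers are unavailable. Debate (Irving et al., 2018) and iterated amplification (Christiano et al., 2018) both respond by splitting a hard claim into subclaims until a human can judge the pieces. The hope is that judgments at the bottom of this recursion can replace labels at the top.

The verification side of this proposal is now well understood. Call a decomposition $\rho$-stable if errors of probability $\varepsilon$ in the children of a claim can change that claim with probability at most $\rho\varepsilon$. Prover–estimator debate rewards honesty on stable decompositions, even though a dishonest prover may hide its errors (Brown-Cohen et al., 2026). Li et al. (2026) show that order $\rho^d$ judgments are sufficient, and in general necessary, to check an answer at depth $d$. Anonymous (2026) shows that a local optimization oracle makes the estimator efficiently constructible.

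**The missing prover.** Each of these works obtains completeness by assuming an efficient routine for the true answers to all subclaims. That routine is what training was supposed to produce. It is not enough to know that some model could represent it, or could learn it from labels. The labels must come from somewhere, and evaluating the recursion directly takes $w^d$ judgments.

One can try to train each level on labels computed from the level below. But the subclaims that matter depend on answers that have not been learned yet.

**Example 1.1 (Relevant children).** *Suppose each claim has ten address children and $1024$ data children, and takes the value of the data child named by the address. Eleven children determine each parent, so the decomposition is $11$-stable. At depth five, the root is determined by $161{,}051$ of more than $10^{15}$ leaves. A model can have error below $10^{-9}$ on uniformly sampled leaves and be wrong on every leaf that matters.*

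In this example one can simply read the address first. Theorem 4.5 shows that general stable gates have no such shortcut: without a useful learner, $w^{(1-\varepsilon)d}$ judgments can be necessary.

### 1.1 Our Contributions: the Training Question

> If the answers could be learned from ground-truth labels, can they be learned from leaf judgments alone, at about the cost of checking them?

For stable decompositions with tractable gates, they can.

1. **Learning at the Cost of Verification.** Any weak supervised learner yields an algorithm for the root answer with cost $\rho^d$ times a polynomial (Theorem 4.1). The guarantee holds for each input separately. The learner is a black box, and it need not be online, proper, or tolerant of label noise. If the algorithm does not answer, it returns an unstable gate or a correctly labeled distribution that defeats the learner.
2. **A Trained Honest Prover.** We compute a majority vote of the learner's hypotheses that plays prover–estimator debate without consulting the judge. Against every estimator it earns nearly the value of the game (Theorem 4.4).
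3. **Matching Obstructions.** The factor $\rho^d$ and the exponent of $m$ in the number of judgments are simultaneously optimal (Theorem 4.5). The optimization hypothesis cannot be deleted unless satisfiability has subexponential randomized algorithms (Proposition 4.6).

## 2 Related work

**Recursive and prover–estimator debate.** Stability and the prover–estimator game are due to Brown-Cohen et al. (2026). Li et al. (2026) use the duality between stability and fractional certificates (Aaronson, 2008; Tal, 2013) to sample a child for challenge. Our audit is a branching form of their protocol, and our main theorem supplies the "solvability" hypothesis of their completeness theorem. The level-set oracle, and the aim of constructing a player without reference answers, come from Anonymous (2026).

Table 1: What is assumed and what is constructed.

| | Anonymous (2026) | Li et al. (2026) | This work |
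|---|---|---|---|
| Honest decomposition | Assumed | Assumed | Assumed |
| Honest answers to subclaims | Assumed | Assumed | Learned, given a weak learner |
| Player constructed | Estimator | Challenger | Prover |
| Dependence on depth | $\rho^{O(d)}$ to respond to a prover | $\rho^d$ to check an answer | $\rho^d$ to find an answer |

**Learning from debate and curricula.** Chen et al. (2023) minimize regret in large games given optimization oracles for the game. Lechner et al. (2026) characterize mistake bounds for cooperative online learning from an unknown verifier. Our only learning primitive is supervised learning from independent examples. Rajaraman et al. (2026) combine boosting with a recursive curriculum to learn semiautomata. Their learner has a label oracle or an outcome verifier for long instances, whereas ours has no feedback above the leaves.

**Self-reducibility and sampling.** Impagliazzo & Wigderson (2001) and Trevisan & Vadhan (2007) bootstrap a learner along a downward self-reduction, and remove its errors by random self-reducibility. Human judgments need not have that structure. We use checking instead, in the sense of Blum & Kannan (1995). A checker combines naturally with a mistake-bounded learner, but efficient PAC learners need not have efficient mistake-bounded counterparts if one-way functions exist (Blum, 1994). Our tools are boosting (Schapire, 1990; Freund & Schapire, 1997), Occam's razor (Blumer et al., 1987), and the sample-then-repair pattern of Clarkson (1995). The new ingredient is a recursion that learns whole audits and whose cost grows by only the verification factor at each level.

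## 3 Model & Problem Formulation

### 3.1 Decompositions & Stability

**Definition 3.1 (Instance).** *An instance has depth $d\ge1$ and width $w\ge2$. Claims are $n$-bit strings, each with a level in $\{0,\dots,d\}$. For a claim $q$ of level $k>0$, a public routine supplies children $q_1,\dots,q_w$ of level $k-1$ and a gate $M_q:\{0,1\}^w\to\{0,1\}$. A judge $\mathcal O$ answers claims of level zero. The reference answers are*

$$g(q)=\mathcal O(q)\ \text{ at level zero},\qquad g(q)=M_q(z^\star(q))\ \text{ otherwise},$$

*where $z^\star(q)=(g(q_1),\dots,g(q_w))$. A judgment is a call to $\mathcal O$.*

This is the model of Anonymous (2026) with the refinement routine and implicit proof fixed. The algorithm has no access to $g$ above level zero. Write $\mathcal Q(x)$ for the set consisting of a root $x$ and all its descendants.

**Definition 3.2 (Stability).** *A gate $M$ is $\rho$-stable at $z$ if every distribution $\pi$ on $\{0,1\}^w$ satisfies*

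$$\Pr_{Z\sim\pi}[M(Z)\ne M(z)]\le\rho\max_i\Pr_{Z\sim\pi}[Z_i\ne z_i].$$

*The root $x$ is $\rho$-stable if $M_q$ is $\rho$-stable at $z^\star(q)$ for every internal $q\in\mathcal Q(x)$.*

### 3.2 Game Interaction

Prover–estimator debate has a discount $r\in(0,1]$ and proceeds as follows.

(i) The prover announces a bit $y$, and the estimator reports $a\in[0,1]$. The prover receives $r^{d+1}$ with probability $1-|a-y|$. The initial state is $(x,a)$.

(ii) At a state $(q,a)$ of level $k\ge1$, the prover announces $\alpha\in\{-1,0,1\}$. The estimator reports a distribution $\pi$ on $\{0,1\}^w$. A trusted sample $Z\sim\pi$ pays the prover $r^k\alpha(M_q(Z)-a)$. The prover picks $i$, and the state becomes $(q_i,\Pr_\pi[Z_i=1])$.

(iii) At level zero, the prover announces $\alpha$ and receives $\alpha(\mathcal O(q)-a)$.

The total $R$ satisfies $|R|\le d+2$. An estimator that reports the truth holds every prover to at most $r^{d+1}$.

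### 3.3 Computational Assumptions

**Definition 3.3 (Level-set optimization).** *The gates admit efficient level-set optimization if a deterministic algorithm does the following. Given $q$, a bit $\nu$, rational costs $p$ with $\|p\|_1\le1$, and $\xi\in(0,1]$, it decides whether $M_q^{-1}(\nu)$ is empty. If not, it returns a member minimizing $p\cdot z$ to within $\xi$. Its time is polynomial in $1/\xi$ and the input length.*

This is the signed oracle of Anonymous (2026), available at both signs. That paper supplies it for weighted thresholds.

**Definition 3.4 (Weak learner).** *A learner maps a random seed and $m$ labeled claims to a hypothesis $f:\{0,1\}^n\to\{0,1\}$. Fix $\gamma$ with $1/\gamma$ an integer at least two. The learner succeeds on a distribution $D$ if, given $m$ independent samples from $D$ labeled by $g$, it achieves*

$$\Pr_{q\sim D}[f(q)=g(q)]\ge\tfrac12+\gamma$$

*with probability at least $1/2$. It is weak on a set $\mathcal Q$ if it succeeds on every distribution over $\mathcal Q$.*

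The learner keeps no state between calls, but it may contain arbitrary prior knowledge. Each call to the learner, a hypothesis, the judge, or the public routine counts as one step, plus the time to write its input and read its output.

## 4 Main Results

### 4.1 Training Theorem

**Theorem 4.1 (Learning from leaf judgments).** *Fix a rational $\rho>1$, and let $\ell$ be the least positive integer with $\rho^\ell\ge3$. Assume efficient level-set optimization. There is a randomized algorithm that, given a root $x$, any learner with parameters $m,\gamma$, and $\beta\in(0,1/2)$, makes at most*

$$\rho^d\cdot m\cdot w^{2\ell}\cdot\mathrm{poly}\big(d,\log w,1/\gamma,\log(1/\beta)\big)$$

*judgments and runs in time $\rho^d\cdot\mathrm{poly}(n,w,d,m,1/\gamma,\log(1/\beta))$. With probability at least $1-\beta$, it outputs one of the following:*

1. *the correct answer $g(x)$;*
2. *a claim $q\in\mathcal Q(x)$, the vector $z^\star(q)$, and an explicit distribution showing that $M_q$ is not $\rho$-stable there;*
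3. *an explicit distribution over $\mathcal Q(x)$, with correct labels, on which the learner does not succeed.*

*In particular, if $x$ is $\rho$-stable and the learner is weak on $\mathcal Q(x)$, it outputs $g(x)$ with probability at least $1-\beta$.*

For $\rho\ge3$ we have $\ell=1$. With $d=O(\log n)$ and the other parameters polynomial in $n$, the algorithm runs in polynomial time, although the argument may have $n^{\Theta(\log n)}$ leaves.

Completeness in Brown-Cohen et al. (2026) assumes that some strategy in the prover's class answers all subclaims. The ability to fit labeled data is enough to exploit such a strategy.

**Corollary 4.2 (Realizable classes).** *Suppose $x$ is $\rho$-stable and a class of at most $2^b$ hypotheses contains one that agrees with $g$ on $\mathcal Q(x)$. Given efficient level-set optimization and a routine that finds a member of the class consistent with a labeled sample, one can compute $g(x)$ with probability $1-\beta$ using $\rho^d\cdot(b+1)\cdot\mathrm{poly}(w,d,\log(1/\beta))$ judgments.*

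The algorithm can also discover which of several proposed refinements is stable.

**Corollary 4.3 (Choice of refinement).** *Suppose each internal claim $q$ has $K$ public candidate refinements, each of which evaluates to $g(q)$ on the true answers to its children. Theorem 4.1 holds with $Kw$ in place of $w$, with $\mathcal Q(x)$ containing all reachable claims, and with outcome 2 exhibiting a claim whose $K$ candidates are all unstable.*

### 4.2 A Nearly Optimal Prover

**Theorem 4.4 (Trained honest prover).** *Fix a rational $\rho>1$ and assume efficient level-set optimization. Let $\mu$ be a samplable distribution on $\rho$-stable roots, and let the learner be weak on $\bigcup_{x\in\operatorname{supp}\mu}\mathcal Q(x)$. Put $1/r=(1+1/d)\rho$. For $\varepsilon,\beta\in(0,1/2)$, in time*

$$\rho^{2d}\cdot\mathrm{poly}(n,w,d,m,1/\gamma,1/\varepsilon,\log(1/\beta))$$

*one can compute a majority $h$ of $O(n/\gamma^2)$ hypotheses and a randomized prover $A_h$. With probability at least $1-\beta$, they satisfy $\Pr_{x\sim\mu}[h(x)\ne g(x)]\le\varepsilon$ and*

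$$\mathbb E_{x\sim\mu}\big[R^{A_h,B}(x)\big]\ge(1-\varepsilon)\,r^{d+1}\qquad\text{for every estimator }B.$$

*The prover $A_h$ runs in polynomial time and makes no judgments.*

The estimator may be computationally unbounded and may know $h$. No prover can guarantee more than $r^{d+1}$, so $A_h$ is nearly a maximin strategy. The slightly changed discount is harmless, since $r^{d+1}\ge\rho^{-(d+1)}/4$.

### 4.3 Lower Bounds

**Theorem 4.5 (Judgment lower bound).** *Fix an integer $\rho\ge5$ and $\varepsilon\in(0,1)$. There is a width $w$ with the following property. For all $d\ge1$ and $0\le j\le d$, there are a decomposition with root $x$, a polynomial-time learner with $m=3(d+1)w^j$ and $\gamma=1/4$, and a family of judges such that:*

- *for every judge in the family, $x$ is $\rho$-stable and the learner is weak on $\mathcal Q(x)$;*
- *any algorithm that outputs $g(x)$ with probability at least $2/3$ for every such judge makes, in the worst case, at least*

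$$\frac{\rho^d\,w^{(1-\varepsilon)j}}{12}=\frac{\rho^d}{12}\left(\frac{m}{3(d+1)}\right)^{1-\varepsilon}$$

*judgments. For $j=0$, the same holds for all integers $w\ge\rho\ge2$.*

The width is constant here, so level-set optimization is trivial. Taking $j=d$ shows that stability alone can leave a cost of $w^{(1-\varepsilon)d}$. Taking $j=0$ and $\rho=w$ shows that learnability alone can leave a cost of order $w^d$.

**Proposition 4.6 (Gate evaluation is not enough).** *There is a constant $\rho$ with the following property. Suppose a bounded-error algorithm computes every $\rho$-stable root in time $2^{O(d)}$ times a polynomial, given a polynomial-time weak learner and circuits for the decomposition and judge, but no level-set oracle. Then satisfiability of a circuit $\varphi$ with $N$ inputs can be decided in randomized time $2^{O(\sqrt N)}\mathrm{poly}(|\varphi|)$.*

## 5 Proof Architecture & Technical Overview

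Complete proofs are in the appendices. Here $\kappa$ denotes a number slightly larger than $\rho$. We may assume $\kappa\ge3$ after merging a constant number of levels.

### 5.1 Audits

Level-set optimization produces weights on the children of a stable gate. They sum to at most $\kappa$, and every set of errors that flips the gate has weight at least one (Lemma B.1). An audit of a hypothesis follows each child with probability equal to its weight. At level $k$ it costs about $\kappa^k$, and it catches a wrong answer with probability at least $1/(k+1)$ (Lemma B.4).

Passing repeated audits certifies only the answer at the audited claim. The other answers read along the way may be wrong, so they cannot be reused as training labels.

### 5.2 Learning Whole Audits

The algorithm labels a batch of $N$ claims at once. It samples a small number of them and constructs the audits that a truthful prover would undergo. This can be done from the top down, because the true answers at one level determine which claims are visited at the next. All sampled audits advance together, so each lower level needs just one recursive call.

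Boosting then fits one hypothesis to every answer in those audits. Occam's razor is applied with an entire audit as a single example. The number of sampled audits is therefore polynomial, even though each audit may have size $\kappa^k$.

In expectation, the hypothesis passes fresh audits on all but $N/w$ claims of the batch. The remaining claims have at most $N$ children in expectation, and one more recursive call labels those children.

### 5.3 The Cost Recurrence

Suppose that labeling $N$ claims at level $j$ costs at most $C\kappa^j(N+N_0)$, where $N_0$ is a polynomial overhead. The sampled audits visit about $\kappa^{k-j}$ claims each at level $j$, and each visit costs about $\kappa^j$. The product is $\kappa^k$ at every level, and it can be charged to $N_0$.

The overhead itself is paid twice at level $k-1$ and once at each lower level. Relative to level $k$, this is a fraction at most

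$$\frac1\kappa+\frac1{\kappa-1}\le\frac56.$$

The induction therefore closes with the same constant $C$ (Lemma D.1). No factor of $w$ or $m$ accumulates with depth.

## 6 Discussion & Implications

For stable decompositions with tractable gates, ground-truth labels above the leaves are unnecessary. Any supervised procedure can have its labels supplied by Theorem 4.1. No exploration assumption is made, because the audits determine the training distributions. A learner can prevent an answer only by failing on an explicit, correctly labeled task, which the algorithm then reports.

The result has four limits.

- Refinements are supplied, possibly as a list of candidates. We do not search for them.
- Stability and weak learnability are required throughout the argument, including at claims that turn out not to affect the root.
- Truth at the leaves is defined by the judge, so systematic human error is not addressed.
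- The procedure is a specific curriculum. Whether gradient-based self-play converges on the same instances remains open.

## REFERENCES

S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 74(3), 2008.

Anonymous. Efficient prover–estimator debate via signed level-set optimization. arXiv:2612.35987, 2026.

A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 23(5), 1994.

M. Blum and S. Kannan. Designing programs that check their work. *J. ACM*, 42(1), 1995.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24(6), 1987.

J. Brown-Cohen, G. Irving, G. Piliouras, L. Chen, J. Li, and Z. Xun. Avoiding obfuscation with prover–estimator debate. arXiv:2506.13609v2, 2026.

X. Chen, A. Chen, D. Foster, and E. Hazan. Playing large games with oracles and AI debate. arXiv:2312.04792, 2023.

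P. Christiano, B. Shlegeris, and D. Amodei. Supervising strong learners by amplifying weak experts. arXiv:1810.08575, 2018.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

R. Impagliazzo and A. Wigderson. Randomness vs time: Derandomization under a uniform assumption. *J. Comput. Syst. Sci.*, 63(4), 2001.

G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.

T. Lechner, V. Pathak, S. Sabato, and R. Urner. Towards a theory of learnability via debate. arXiv:2611.17303, 2026.

J. Li, Z. Xun, L. Chen, and J. Brown-Cohen. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557, 2026.

N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, and A. Krishnamurthy. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.

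R. Schapire. The strength of weak learnability. *Mach. Learn.*, 5(2), 1990.

D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 42(6), 1996.

A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Comput. Complex.*, 16(4), 2007.

L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.

## A Conventions

All weights are exact rationals. Sampling from an explicit rational distribution takes expected polynomial time, by rejection. A claim may occur at several positions of the recursion tree, and audits use independent coins at distinct occurrences. For $z,z'\in\{0,1\}^w$, write

$$\Delta(z,z')=\{i:z_i\ne z'_i\},\qquad c(I)=\sum_{i\in I}c_i.$$

A *certificate* for $M$ at $z$ is a vector $c\in[0,1]^w$ such that $c(\Delta(z,z'))\ge1$ whenever $M(z')\ne M(z)$. Its *mass* is $\sum_ic_i$. Taking expectations gives, for every random $Z$,

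$$\Pr[M(Z)\ne M(z)]\le\sum_ic_i\Pr[Z_i\ne z_i].\tag{1}$$

In particular, a certificate of mass at most $\rho$ implies $\rho$-stability.

## B Certificates and audits

### B.1 Certificates from the level-set oracle

Put $\kappa_0=(1+1/d)\rho$.

**Lemma B.1.** *Given $q$ and $z$, a deterministic polynomial-time algorithm returns either a certificate for $M_q$ at $z$ of mass at most $\kappa_0$, or an explicit distribution showing that $M_q$ is not $\rho$-stable at $z$.*

*Proof.* This is the standard multiplicative-weights argument. Let $F$ be the level set opposite to $M_q(z)$. If $F$ is empty, return $c=0$. Otherwise put

$$\theta=1/\rho,\qquad\xi=\frac{\theta}{4(d+1)},\qquad U=\lceil\xi^{-2}\log_2w\rceil.$$

Give each coordinate weight one, and perform up to $U$ rounds. In each round, let $p$ be the normalized weight vector. The function $z'\mapsto p(\Delta(z,z'))$ is affine with coefficients $(1-2z_i)p_i$. The oracle therefore returns $z'\in F$ minimizing it to within $\xi$.

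If $p(\Delta(z,z'))\ge\theta-3\xi$, then the minimum over $F$ is at least $\theta-4\xi=1/\kappa_0$. Return $c_i=\min\{1,\kappa_0p_i\}$. This is a certificate, because any set containing a truncated coordinate already has weight at least one.

Otherwise multiply the weights on $\Delta(z,z')$ by $1+\xi$. The total weight grows by a factor at most $\exp(\xi(\theta-3\xi))$.

Suppose all $U$ rounds update, and coordinate $i$ is updated $u_i$ times. Comparing its weight with the total, and using $\ln(1+\xi)\ge\xi-\xi^2$, gives

$$u_i(\xi-\xi^2)\le\ln w+U\xi(\theta-3\xi).$$

Since $u_i\le U$ and $\ln w\le U\xi^2$, we obtain $u_i/U\le\theta-\xi$. The uniform distribution on the $U$ returned vectors thus flips the gate with probability one, while flipping each coordinate with probability below $1/\rho$. Return this distribution. All weights have polynomial bit length. □

### B.2 Justification rules

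The algorithm uses the gates only through the following interface.

**Definition B.2.** *A $\kappa$-rule is a deterministic map $J(q,z)$ that returns either $\bot$ or a pair $(y,c)$. Here $y\in\{0,1\}$, the vector $c\in[0,1]^w$ has mass at most $\kappa$, and*

$$y\ne g(q)\quad\Longrightarrow\quad c\big(\Delta(z,z^\star(q))\big)\ge1.\tag{2}$$

By (2), if $z=z^\star(q)$ and the rule returns a pair, then $y=g(q)$.

Lemma B.1 gives a $\kappa_0$-rule $J_0$. It returns $(M_q(z),c)$ when a certificate $c$ is found, and $\bot$ otherwise.

**Lemma B.3 (Merging levels).** *Retain only level $d$ and the levels divisible by $\ell$. Take the children of a retained claim to be its descendants at the next retained level. A $\kappa_0$-rule $J_0$ yields a $\kappa_0^\ell$-rule $J$ for this instance, which has depth $\lceil d/\ell\rceil$ and width $w^\ell$. If $J$ returns $\bot$ on a truthful vector, then its computation exhibits an original claim $q'$ and the vector $z^\star(q')$, with $J_0(q',z^\star(q'))=\bot$.*

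*Proof.* Pad a short child list with repeated children, which receive weight zero. Starting from the supplied vector, apply $J_0$ from the bottom of the block upward, passing each computed bit to its parent. Return $\bot$ at the first $\bot$. Otherwise return the top bit, and give each bottom position the product of the weights along its path.

These products lie in $[0,1]$ and sum to at most $\kappa_0^\ell$. By (2) and induction on height, the paths from any wrongly evaluated claim to wrong bottom entries have total weight at least one. This proves (2) for $J$.

If the supplied vector is truthful, every bit computed before the first $\bot$ is correct. This proves the last assertion. □

### B.3 Audits

Fix a $\kappa$-rule $J$. An *audit* of a function $h$ at a claim $q$ is defined recursively.

- At level zero, it passes if and only if $h(q)=\mathcal O(q)$.
- Otherwise it computes $J(q,(h(q_1),\dots,h(q_w)))$. It fails if the result is $\bot$, or is a pair $(y,c)$ with $y\ne h(q)$. In the remaining case it audits each $q_i$ independently with probability $c_i$, and passes if all these audits pass.

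**Lemma B.4.** *For every $h$ and every claim $q$ of level $k$, an audit visits at most $\kappa^{k-j}$ occurrences at level $j$ in expectation. If $h(q)\ne g(q)$, it fails with probability at least $1/(k+1)$.*

*Proof.* Each visit produces at most $\kappa$ visits at the next level in expectation, which gives the first assertion.

The second assertion is immediate for $k=0$. For $k\ge1$, suppose the local test passes, so that $y=h(q)\ne g(q)$. By (2), the set $I$ of children on which $h$ is wrong has $c(I)\ge1$. By induction, the audit passes with probability at most

$$\prod_{i\in I}(1-c_i/k)\le e^{-1/k}\le\frac{k}{k+1}.\qquad\square$$

## C Fitting and generalization

Let $\mathcal Q$ be a set of at most $2^\Lambda$ claims, where $\Lambda$ is a positive integer. For a positive integer $\lambda$, put

$$T=\lceil2\Lambda/\gamma^2\rceil,\qquad v=1+T(m\Lambda+\lambda).\tag{3}$$

The procedure $\mathrm{Fit}(E)$ takes a nonempty labeled set $E\subseteq\mathcal Q$. It uses an array $\sigma$ of $T\lambda$ fresh seeds, and starts with weight one on each claim. In each of $T$ rounds it does the following.

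1. Normalize the weights to a distribution $D$.
2. Run the learner $\lambda$ times, each time with a new seed from $\sigma$ and $m$ fresh samples from $D$. Compute each hypothesis's accuracy under $D$ exactly.
3. If none has accuracy at least $1/2+\gamma$, return $D$. Otherwise keep the first that does, and multiply by $1-\gamma$ the weight of each claim it labels correctly.

After $T$ rounds it returns the majority of the kept hypotheses, breaking ties toward zero. Its expected time is $|E|$ times a polynomial.

**Lemma C.1.** *Suppose the labels on $E$ are correct.*

*(a) A returned hypothesis agrees with $g$ on $E$.*

*(b) It lies in a class $\mathcal H_\sigma$ that does not depend on $E$ and satisfies $1+\ln|\mathcal H_\sigma|\le v$.*

*(c) With probability at least $1-T2^{-\lambda}$, the procedure does not return a distribution on which the learner succeeds.*

*Proof.* (a) Each round multiplies the total weight by at most $1-\gamma(1/2+\gamma)$. The final total is therefore at most $|E|\exp(-T\gamma/2-T\gamma^2)$. A claim labeled correctly at most $T/2$ times has final weight at least

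$$(1-\gamma)^{T/2}\ge\exp(-T\gamma/2-T\gamma^2/2),$$

using $\gamma\le1/2$. Such a claim would force $|E|\ge e^{T\gamma^2/2}>2^\Lambda$, which is impossible.

(b) Given $\sigma$, each kept hypothesis is determined by one of $\lambda$ seeds and a tuple in $\mathcal Q^m$, since the labels are fixed by $g$. There are at most $(\lambda2^{m\Lambda})^T$ resulting majorities.

(c) If the learner succeeds on the current $D$, then all $\lambda$ fresh attempts fail with probability at most $2^{-\lambda}$. Take a union bound over rounds. □

**Lemma C.2 (Occam's razor).** *Let $X_1,\dots,X_s$ be independent copies of $X$. Associate a set $\mathrm{Bad}_f$ with each $f$ in a finite class $\mathcal H$. Let $\varepsilon^*$ be the largest value of $\Pr[X\in\mathrm{Bad}_f]$ over those $f$ for which no $X_i$ lies in $\mathrm{Bad}_f$, or zero if there is no such $f$. Then*

$$\Pr[\varepsilon^*>\varepsilon]\le|\mathcal H|e^{-\varepsilon s},\qquad\mathbb E\varepsilon^*\le\frac{1+\ln|\mathcal H|}{s}.$$

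*Proof.* The first bound is a union bound over $\mathcal H$. For the second, integrate $\min\{1,|\mathcal H|e^{-\varepsilon s}\}$ over $\varepsilon\ge0$. □

## D The training algorithm and its proof

In Sections D.1–D.3, fix an instance of depth $d$ and width $w$, a root $x$, and a polynomial-time $\kappa$-rule $J$ with $\kappa\ge3$.

### D.1 The algorithm

Fix $\delta\in(0,1)$. Take $\mathcal Q=\mathcal Q(x)$ and $\Lambda=\lceil\log_2(2w^d)\rceil$. With $T$ and $v$ as in (3), set

$$\lambda=\left\lceil\log_2\frac{2(3w)^dT}{\delta}\right\rceil,\qquad P=(d+1)\lambda,\qquad s=wv,\qquad N_0=4dwsP.$$

A *trial* consists of a claim together with the coins for $P$ independent audits at that claim. Formally, each audit has an independent uniform number in $[0,1)$ on every edge of the recursion tree, and follows an edge when that number is below the edge's weight. These numbers are sampled lazily.

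The procedure $\mathrm{Label}(k,S)$ takes a set $S$ of claims of level $k$. If $S$ is empty, it returns immediately. If $k=0$, it asks the judge about each claim. Otherwise it performs four steps.

1. **Construct truthful audits.** Draw $s$ independent trials, each at a uniformly random claim of $S$. Initially the roots of their $sP$ audits are active. For $j=k,\dots,1$, call $\mathrm{Label}(j-1,\cdot)$ once, on the set of all children of the active level-$j$ occurrences. Apply $J$ to each active occurrence with the returned answers, and use its weights and the trial's coins to activate children. At $j=k$, also record the bits returned by $J$ as labels of the sampled claims. Let $E$ be the set of all claims labeled in this step, namely the sampled claims and the arguments of these $k$ calls.
2. **Fit.** Compute $h=\mathrm{Fit}(E)$.
3. **Audit.** For every $q\in S$, run $P$ fresh audits of $h$ at $q$. If all pass, accept $h(q)$ as the label of $q$.
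4. **Repair.** Call $\mathrm{Label}(k-1,\cdot)$ once, on the set of all children of the claims not accepted. Label those claims by applying $J$ to the returned answers.

If $J$ returns $\bot$ in Step 1 or 4, the whole computation stops and outputs that claim and vector. If Fit returns a distribution, the whole computation stops and outputs it with its labels. A $\bot$ in Step 3 only makes that audit fail.

A call at level $k$ makes two calls at level $k-1$ and one at each lower level. By induction it comprises at most $3^k$ calls in total, because

$$1+3^{k-1}+\sum_{j<k}3^j\le3^k\qquad(k\ge1).$$

Every set $S$ arising from $\mathrm{Label}(d,\{x\})$ has at most $w^d$ elements.

### D.2 The ideal execution

For the analysis, define the *ideal* procedure by one change: Step 3 accepts $h(q)$ only if all audits pass and also $h(q)=g(q)$. The extra test is free. Every label returned by the ideal procedure is correct, by induction on the level and (2).

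**Lemma D.1.** *There is a polynomially bounded $C$ such that an ideal call $\mathrm{Label}(k,S)$ has expected time at most $C\kappa^k(|S|+N_0)$. The same bound holds for its expected number of judgments, with $C=12P$.*

*Proof.* Write $N=|S|$, and let cost mean either time or judgments. A step that is never reached has cost zero. Suppose first that $k,N\ge1$.

*Calls in Step 1.* All returned labels are correct. Until the computation stops, Step 1 therefore follows exactly the audits of $g$ determined by the sampled trials. By Lemma B.4, its call at level $j-1$ has expected size at most

$$wsP\kappa^{k-j}.\tag{4}$$

*The call in Step 4.* Call a function $f$ *faithful* on a trial if the $P$ audits of $g$ in that trial pass, and $f$ agrees with $g$ on every claim whose answer those audits read. In that case the audits of $f$ with the same coins are identical to those of $g$. They pass, and $f$ is correct at the audited claim.

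Let $X$ be a trial at a uniformly random claim of $S$. Let $\mathrm{Bad}_f$ be the set of trials on which $f$ is not faithful. The seeds $\sigma$ of Step 2 are independent of the $s$ sampled trials. Condition on $\sigma$ and apply Lemma C.2 to $\mathcal H_\sigma$. This gives

$$\mathbb E\varepsilon^*\le v/s=1/w.$$

The variable $\varepsilon^*$ is defined whether or not the computation stops early.

If Step 3 is reached, no sampled audit of $g$ has met $\bot$, so all of them pass. The set $E$ contains every claim they read. By Lemma C.1, $h$ belongs to $\mathcal H_\sigma$ and is faithful on all sampled trials. Hence $\Pr[X\in\mathrm{Bad}_h]\le\varepsilon^*$.

Step 3 accepts each claim on whose fresh trial $h$ is faithful. Conditional on the execution before Step 3, it therefore leaves at most $N\varepsilon^*$ claims in expectation. Thus the call in Step 4 has expected size at most

$$wN\,\mathbb E\varepsilon^*\le N.\tag{5}$$

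*Local cost.* By Lemma B.4, Steps 1 and 3 visit at most $2sP\kappa^k$ and $2NP\kappa^k$ occurrences in expectation. The set $E$ has at most $w+1$ claims per visit of Step 1. Excluding recursive calls, the expected cost is therefore at most $a\kappa^k(N+N_0)$. Here $a$ is polynomial for time. For judgments we may take $a=P$, since only Step 3 asks the judge directly. The same bound covers $k=0$ and $N=0$.

*Induction.* Put $C=12a$. Each recursive call uses fresh randomness, so the induction hypothesis applies conditional on its argument. By (4) and (5), the recursive calls have total expected cost at most

$$\begin{aligned}
&C\sum_{j=1}^k\kappa^{j-1}\big(wsP\kappa^{k-j}+N_0\big)+C\kappa^{k-1}(N+N_0)\\
&\qquad\le C\kappa^k\left(\frac{dwsP}{\kappa}+\frac{N_0}{\kappa-1}+\frac{N+N_0}{\kappa}\right)\\
&\qquad\le C\kappa^k\left(\frac{N_0}{12}+\frac{N_0}{2}+\frac{N+N_0}{3}\right)
\le\frac{11}{12}\,C\kappa^k(N+N_0).
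\end{aligned}$$

Adding the local cost completes the induction. □

### D.3 The real execution

**Lemma D.2.** *Run the real and ideal versions of $\mathrm{Label}(d,\{x\})$ with the same randomness. With probability at least $1-\delta$, they coincide and their output is one of the following: the answer $g(x)$; a pair $(q,z^\star(q))$ on which $J$ returns $\bot$; or a correctly labeled distribution on which the learner does not succeed.*

*Proof.* The executions coincide unless, in the ideal execution, some claim with $h(q)\ne g(q)$ passes all $P$ audits of Step 3. The coins for these audits are drawn after $h$ is fixed. At most $(3w)^d$ claims are audited in total, counting repetitions across calls. By Lemma B.4, the probability of this event is at most

$$(3w)^d\left(1-\frac1{d+1}\right)^P\le(3w)^de^{-\lambda}\le\delta/2.$$

All labels in the ideal execution are correct. Its output has one of the stated forms unless Fit returns a distribution on which the learner succeeds. By Lemma C.1(c), this has probability at most $3^dT2^{-\lambda}\le\delta/2$. □

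### D.4 The complete training theorem

*Proof of Theorem 4.1.* Apply Lemma B.3 to $J_0$. The merged instance has depth $d'=\lceil d/\ell\rceil$, width $w'=w^\ell$, and a $\kappa$-rule with $\kappa=\kappa_0^\ell\ge3$. Since $\rho$ is fixed,

$$\kappa^{d'}\le\kappa_0^{d+\ell}\le e(2\rho)^\ell\rho^d=O(\rho^d).$$

Put $I=\lceil\log_2(2/\beta)\rceil$ and $\delta=\beta/(2I)$. Make up to $I$ independent attempts at $\mathrm{Label}(d',\{x\})$. Abandon an attempt when its time or its number of judgments exceeds four times the corresponding bound in Lemma D.1. Return the first completed output.

By Markov's inequality, each ideal attempt completes within both limits with probability at least $1/2$. By Lemma D.2, with probability at least $1-I\delta-2^{-I}\ge1-\beta$, the returned output has one of the three forms listed there. Lemmas B.3 and B.1 convert the second form into outcome 2 of the theorem.

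Finally, $N_0=4d'w'^2vP$, so the number of judgments is

$$O\big(IP\kappa^{d'}N_0\big)=O\big(\rho^d\,w^{2\ell}\,v\,dP^2I\big).$$

Each of $P$, $I$, and $v/m$ is bounded by a polynomial in $d$, $\log w$, $1/\gamma$, and $\log(1/\beta)$. The time bound follows in the same way. □

*Proof of Corollary 4.2.* Use the consistency routine as the learner, with $m=3(b+1)$ and a default hypothesis on inconsistent samples. Under any distribution, some member of the class with error above $1/4$ is consistent with the sample with probability at most $2^b(3/4)^m\le1/2$. The learner is therefore weak with $\gamma=1/4$. □

*Proof of Corollary 4.3.* Concatenate the $K$ child lists. Define $J_0$ by applying Lemma B.1 to each candidate. Return the value and certificate of the first candidate for which a certificate is found, extending the certificate by zeros. Return $\bot$ if there is none. Every candidate evaluates to $g(q)$ on its truthful vector, so (2) holds. The proof of Theorem 4.1 now applies unchanged. □

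## E The trained prover

*Proof of Theorem 4.4.* Here $r=1/\kappa_0$. For a function $f$ on claims, define a prover $A_f$. It announces $f(x)$ at the root and uses the sign $2f(q)-1$ at each claim $q$. At an internal claim it applies $J_0$ to the values of $f$ on the children. Using fresh private coins, it selects child $i$ with probability $c_i/\kappa_0$, and assigns any remaining probability to child one. If $J_0$ returns $\bot$, it selects child one.

*The truthful prover.* We adapt the completeness telescope of Brown-Cohen et al. (2026) to this randomized selection. Let $e_k=|a-g(q)|$ at the level-$k$ state of a debate played by $A_g$. By stability and Lemma B.1, $J_0$ always returns a certificate. Condition on the history through the estimator's report. By (1), the expected reward at level $k\ge1$ is

$$r^ke_k-r^k\Pr[M_q(Z)\ne g(q)]\ \ge\ r^ke_k-r^k\sum_ic_i\Pr[Z_i\ne g(q_i)].$$

If child $i$ is selected, then $e_{k-1}=\Pr[Z_i\ne g(q_i)]$. That child is selected with probability at least $rc_i$. Taking expectations, the reward at level $k$ is at least

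$$r^k\mathbb Ee_k-r^{k-1}\mathbb Ee_{k-1}.$$

The terminal reward is $e_0$, and the initial reward has mean $r^{d+1}(1-\mathbb Ee_d)$. Summing gives, for every estimator $B$,

$$\mathbb ER^{A_g,B}\ge r^{d+1}+r^d(1-r)\mathbb Ee_d\ge r^{d+1}.\tag{6}$$

*Training.* The path followed by $A_g$ depends only on $x$ and the prover's coins, and not on the estimator. Let $X$ consist of $x\sim\mu$ and these coins. Its *trace* is $x$ together with all children of the claims on the path. Say that $X\in\mathrm{Bad}_f$ if $f$ differs from $g$ somewhere on the trace.

Use Appendix C with $\Lambda=n$ and $\lambda=\lceil\log_2(4T/\beta)\rceil$. Put

$$\varepsilon'=\frac{\varepsilon r^{d+1}}{2(d+2)},\qquad s=\left\lceil\frac{v+\log_2(4/\beta)}{\varepsilon'}\right\rceil.$$

Generate $s$ independent traces with their labels. This takes at most $s(1+dw)$ evaluations of $g$, which Theorem 4.1 supplies with total failure probability at most $\beta/4$. Apply Fit to the union of the traces.

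The learner is weak, so Fit fails to return a hypothesis $h$ with probability at most $\beta/4$. By Lemmas C.1 and C.2, it returns an $h$ with $\Pr[X\in\mathrm{Bad}_h]>\varepsilon'$ with probability at most $\beta/4$. Truncating the rejection samplers used in training, after polynomially many attempts each, adds at most $\beta/4$ more. Since $s$ is $\rho^d$ times a polynomial, the stated time bound follows.

*Payoff.* Suppose $\Pr[X\in\mathrm{Bad}_h]\le\varepsilon'$. The root belongs to every trace, so the root error is at most $\varepsilon$. Against any $B$, run $A_h$ and $A_g$ with the same randomness. Their debates are identical unless $X\in\mathrm{Bad}_h$. By (6) and $|R|\le d+2$,

$$\mathbb ER^{A_h,B}\ge r^{d+1}-2(d+2)\varepsilon'=(1-\varepsilon)r^{d+1}.\qquad\square$$

## F Lower bounds

### F.1 The memorizing learner

The *memorizer* predicts one exactly on the claims that it has seen with label one.

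**Lemma F.1.** *If at most $u\ge1$ claims of $\mathcal Q$ have answer one, the memorizer is weak on $\mathcal Q$ with $m=3u$ and $\gamma=1/4$.*

*Proof.* A positive claim of probability $p$ contributes $p(1-p)^m\le1/(em)$ to the expected error. The expected error is therefore at most $1/(3e)<1/8$. Apply Markov's inequality. □

### F.2 The number of judgments

*Proof of Theorem 4.5.* The upper levels of the instance share the root bit by standard linear secret sharing. The lower levels make each share expensive to read.

*A stable gate.* Let $w$ be a power of two, large enough that

$$t:=\left\lfloor\frac{w}{51\ln w}\right\rfloor\ge\rho w^{1-\varepsilon}.$$

Fix a nonzero $\mathbb F_2$-linear map $\tau:\mathbb F_w\to\mathbb F_2$. Let $\mathcal C$ consist of the words $(\tau(p(a)))_{a\in\mathbb F_w}$, where $p$ ranges over polynomials of degree below $t$. This is a linear code of size at most $w^t$. Any $t$ coordinates of a uniform codeword are independent uniform bits.

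By Hoeffding's inequality, a uniform word lies within distance $2w/5$ of $\mathcal C$ with probability at most $w^te^{-w/50}<1$. Choose a word $u$ farther away than this, and define

$$M(z)=\mathbf 1\{\operatorname{dist}(z,\mathcal C)\ge w/5\}.$$

On the coset $\mathcal C+yu$, for $y\in\{0,1\}$, the gate has value $y$. Changing that value requires at least $w/5$ flips. The weights $c_i=5/w$ therefore show that $M$ is $5$-stable on both cosets.

*The instances.* Use a complete $w$-ary tree of distinct claims. The top $j$ layers of gates are $M$. Every lower gate is the OR of its first $\rho$ children, and is therefore $\rho$-stable everywhere. Call the $w^j$ claims at distance $j$ from the root *ports*. Each port is the OR of $G=\rho^{d-j}$ relevant leaves.

Choose a uniform root bit. Recursively, give the children of each upper claim of value $y$ an independent uniform word from $\mathcal C+yu$. This determines the port values. Independently mark one uniform relevant leaf under each port, and give it the value of that port. All other leaves have value zero.

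Every resulting judge makes the root $\rho$-stable. Each level has at most $w^j$ positive claims, so Lemma F.1 supplies the required learner. This learner does not depend on the judge.

*Secrecy.* The joint law of any fixed set of fewer than $t^j$ ports is independent of the root bit. For $j=0$ the set is empty. For $j>0$, fewer than $t$ children of the root have at least $t^{j-1}$ ports of the set below them. The values of these children are uniform under either root bit. Given all child values, the subtrees are independent. By induction, the selected ports below each other child have a law that does not depend on that child's value. This proves the assertion.

*Counting judgments.* Fix the coins of an algorithm making at most $Q$ judgments. We may assume that it asks only distinct relevant leaves, and we also tell it whether each leaf is marked. Call the discovery of a mark a *hit*.

An undiscovered mark is uniform among the unasked relevant leaves of its port. A judgment at a port with fewer than $G/2$ earlier judgments is thus a hit with probability at most $2/G$. At most $2Q/G$ ports receive $G/2$ or more judgments, and each port is hit at most once. The expected number of hits is at most $4Q/G$.

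A transcript reveals port values only at hits. By secrecy and independence of the marks, each complete transcript with fewer than $t^j$ hits is equally likely under both root bits. By Markov's inequality, the success probability is at most

$$\frac12+\frac12\cdot\frac{4Q}{Gt^j}.$$

Success probability $2/3$ therefore requires

$$Q\ge\frac{Gt^j}{12}\ge\frac{\rho^dw^{(1-\varepsilon)j}}{12}.$$

When $j=0$, the gate $M$ is unused, and the argument applies to all integers $w\ge\rho\ge2$. □

### F.3 The optimization hypothesis

*Proof of Proposition 4.6.* We use two known results. First, for some constant $\zeta>0$ there are binary linear codes of constant rate with polynomial-time encoding and unique decoding from a $\zeta$ fraction of errors (Spielman, 1996). Second, conjoining suitably chosen random linear constraints makes a satisfiable $N$-input circuit uniquely satisfiable with probability $\Omega(1/N)$, and preserves unsatisfiability (Valiant & Vazirani, 1986). By repetition with a time limit, it suffices to handle circuits $\varphi$ with at most one satisfying assignment.

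Put $d=\lceil\sqrt N\rceil$ and $b=2^d$. After adding inputs forced to zero, regard assignments as words in $[b]^d$. Let $\mathrm{Enc}(u)\in\{0,1\}^a$ be the encoding of $(1,u)$. This word is nonzero, and we may take $1/\zeta\le a=O(N)$.

A claim of level $k$ is a pair $(p,i)$, with $p\in[b]^{d-k}$ and $i\in[a]$. Its children are all pairs $(pj,i')$, grouped into $b$ blocks by $j$. The judge answers a leaf $(u,i)$ with $\varphi(u)\,\mathrm{Enc}(u)_i$.

The gate at $(p,i)$ decodes each block. If some block $j$ is within distance $\zeta a$ of $\mathrm{Enc}(u)$, for a satisfying assignment $u$ extending $pj$, it outputs $\mathrm{Enc}(u)_i$. Otherwise it outputs zero. This takes time polynomial in $ba$ and $|\varphi|$.

By induction, $g(p,i)=\mathrm{Enc}(u)_i$ if a satisfying assignment $u$ extends $p$, and $g(p,i)=0$ otherwise. In the second case the gate is constant. In the first case it depends only on one block, whose truthful value is $\mathrm{Enc}(u)$. Changing the output then requires more than $\zeta a$ errors in that block, so weights $1/(\zeta a)$ on the block form a certificate. Every root $(\varnothing,i)$ is therefore $\rho$-stable for $\rho=\lceil1/\zeta\rceil$.

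At most $(d+1)a$ claims are positive, so Lemma F.1 supplies a polynomial-time weak learner. Run the assumed algorithm on all $a$ roots, with its error reduced by repetition. Some root has answer one exactly when $\varphi$ is satisfiable. The width is $ba$, so the total time is

$$2^{O(d)}\mathrm{poly}(ba,|\varphi|)=2^{O(\sqrt N)}\mathrm{poly}(|\varphi|).\qquad\square$$
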